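# Accelerated Zeroth-Order Optimization in Every Norm via Barrier-Shaped Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

On unconstrained convex problems, the cost of random search is set by the average eigenvalue of the Hessian rather than the largest. Existing methods lose this advantage under a general convex constraint. We show that it can be kept. If $f$ is convex on an arbitrary known convex body in $\mathbb R^d$ and its Hessian has trace at most $\tau$, then $\tilde O(d+\sqrt{d\tau R^2/\varepsilon})$ exact function values, all taken at feasible points, yield an $\varepsilon$-minimizer. Here $R$ bounds the initial distance to a solution. It follows that the accelerated rate $\tilde O(d+d\sqrt{LR^2/\varepsilon})$ holds for $L$-smooth functions in every norm and under every convex constraint, including geometries in which gradient methods cannot be accelerated. The method probes along the Dikin ellipsoid of a strongly self-concordant barrier and takes a mirror step of fixed length. We also prove a lower bound for randomized algorithms that matches this rate up to logarithms when $LR^2/\varepsilon\le d^{1/7}$.

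## 1 Introduction

Consider a known convex body $K\subset\mathbb R^d$ and the problem

$$\min_{x\in K}f(x),\qquad f\text{ convex},\qquad \operatorname{tr}\nabla^2f(x)\le\tau, \tag{1}$$

where $f$ is available only through its values on $K$. Accelerated gradient descent with finite differences needs $O(d\sqrt{\tau R^2/\varepsilon})$ values in the worst case. For unconstrained quadratics, randomized methods need only $\tilde O(\sqrt{d\tau R^2/\varepsilon})$, a factor $\sqrt d$ fewer (Lee and Sidford, 2013; Yue et al., 2023). We ask whether this saving survives an arbitrary constraint. The question comes up in three settings.

**Low effective dimension.** The empirical risk of a linear model with unit-norm features and a 1-smooth convex loss has $\tau\le1$ in every dimension. Trace bounds are also the usual explanation for the success of zeroth-order fine-tuning (Malladi et al., 2023). Common constraints, such as a nuclear-norm ball, couple all the parameters.

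**A known regularizer.** Often the objective is a black-box loss plus an explicit nonsmooth penalty, such as total variation. One would like the number of evaluations to depend on the loss alone.

**Non-Euclidean smoothness.** Suppose $f$ is $L$-smooth in an arbitrary norm. On the $\ell_\infty$ and operator-norm balls in high dimension, deterministic methods need $\tilde\Omega(LR^2/\varepsilon)$ gradients (Guzmán and Nemirovski, 2015). Simulating them by finite differences costs $\tilde\Omega(dLR^2/\varepsilon)$ values, compared with $O(d\sqrt{LR^2/\varepsilon})$ in the Euclidean case (Nesterov and Spokoiny, 2017).

**Prior approaches and this work.** Coordinate methods keep their speedup when the constraint is separable or has special linear structure. Gradient sketching handles any constraint by centring each measurement on a running estimate (Hanzely et al., 2018; 2020), but for a general constraint its bounds depend on the largest Hessian eigenvalue. Both families fix the distribution of search directions in advance. We let that distribution follow the shape of $K$ near the iterate, so that every slope the method measures is one it can descend.

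**Contributions.**

- We solve (1) with $\tilde O(d+\sqrt{d\tau R^2/\varepsilon})$ feasible evaluations on every convex body (Theorem 4). The Hessian may vary arbitrarily subject to the trace bound, and no bound on the gradient is needed.
- We deduce the rate $\tilde O(d+d\sqrt{LR^2/\varepsilon})$ in every norm (Corollary 5) and extend the result to known regularizers (Corollary 6). To our knowledge, the best earlier general bounds are larger by up to a factor $\sqrt d$.
- We show that both rates are optimal up to logarithms in high dimension, even for randomized algorithms with exact values (Theorem 7).

## 2 From isotropic probes to barrier-shaped probes

**Setting and notation.** Throughout, $d\ge2$ and $K$ is compact and convex, with nonempty interior and Euclidean diameter at most $D$. We write $|\cdot|$ for the Euclidean norm and $\partial_v$ for a directional derivative. The core task is to minimize a $\lambda$-strongly convex function $G$, continuous on $K$ and $C^2$ inside it, with

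$$\operatorname{tr}\nabla^2G\le2\lambda d . \tag{2}$$

Its minimum is $G^\star$. The proximal subproblems $G=f+\frac\lambda2|\cdot-z|^2$ of (1) have this form when $\lambda=\tau/d$. Their condition number can be of order $d$. We will solve each with $\tilde O(d)$ values, about the price of one gradient.

**The difficulty with projection.** Without constraints, the noise of a one-direction gradient estimate is proportional to the gradient, and the decrease of $G$ pays for it. Near the boundary, part of the gradient points out of $K$. That part adds noise and permits no decrease. Subtracting the gradient at the optimum removes its constant component, but the usual bound on what remains involves the largest eigenvalue.

**Shaping the probe.** Following Laddha et al. (2020), call a $C^3$ function with Hessian $H\succ0$ *strongly self-concordant* if, at every point and for every $v$,

$$\big\|H^{-1/2}(\partial_vH)H^{-1/2}\big\|_F\le2\sqrt{v^\top Hv}. \tag{3}$$

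Ordinary self-concordance is the same inequality in operator norm. A *strong $\nu$-barrier* for $K$ is a function $\Phi$ on $\operatorname{int}K$ that satisfies (3), tends to infinity at the boundary, and has $\nabla\Phi^\top H^{-1}\nabla\Phi\le\nu$. The next fact combines their work with Klartag's (2023) bound on the KLS constant.

**Proposition 1.** *Every convex body has a strong $\nu$-barrier with $\nu=O(d\log d)$.*

For a scale $c>0$, put $\Psi_c(x)=\Phi(x)+\frac{\lambda}{2c}|x|^2$. The method probes in the metric of $\Psi_c$ and slowly lowers $c$.

> **Algorithm 1 (Barrier sign search).**
>
> **Require:** $\lambda$, a strong $\nu$-barrier $\Phi$, an accuracy $\eta$ and a gap bound $\Gamma\ge\eta$. Set
> $$\rho=\tfrac1{100},\quad \ell=\log\tfrac{2\Gamma}\eta,\quad b=40+8\ell+8\sqrt{\nu\ell/d},\quad \alpha=\tfrac{\rho}{5db},$$
> $$T=\big\lceil\tfrac2\alpha\log\tfrac{b^2\Gamma}{\eta}\big\rceil,\quad c_t=\tfrac\Gamma d(1+\alpha)^{-t},\quad x_0=\arg\min\Phi .$$
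> **For** $t=0,\dots,T-1$, with $c=c_{t+1}$ and $H=\nabla^2\Psi_c(x_t)$:
>
> 1. Draw $u$ uniformly from the unit sphere and set $h=\dfrac{\rho\min\{1,\eta/(2c)\}}{4d^{3/2}(1+D^2\|H\|_{\rm op})}$.
> 2. Set $s=1$ if $G(x_t+hH^{-1/2}u)\ge G(x_t)$, and $s=-1$ otherwise.
> 3. Let $x_{t+1}$ solve $\nabla\Psi_c(x_{t+1})=\nabla\Psi_c(x_t)-\rho sH^{1/2}u$.
>
> **Return** the iterate with the smallest value of $G$.

For a comparator $\bar x\in\operatorname{int}K$, define the nonnegative potential

$$V_c(x)=\frac{G(x)-G^\star}{c}+B_{\Psi_c}(\bar x,x),$$

where $B_\Psi(\bar x,x)=\Psi(\bar x)-\Psi(x)-\langle\nabla\Psi(x),\bar x-x\rangle$. Let $\mathbb E_t$ denote expectation given the iterates up to $x_t$.

**Lemma 2 (One step).** *Suppose $G(x_t)-G(\bar x)\ge\eta/2$. With $c=c_{t+1}$ and $\gamma=(G(x_t)-G(\bar x))/c$,*

$$\mathbb E_tV_c(x_{t+1})\le V_c(x_t)-\tfrac43\rho\sqrt{\gamma/d}+10\rho^2 .$$

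**Why this descends.** Let $w=H^{-1/2}\nabla G(x_t)/c$. To first order, the first term of $V_c$ falls by about $\rho|w|/\sqrt d$ and the second by about $\rho\gamma/(|w|\sqrt d)$. Their sum is large whatever the size of $w$.

The obstacle is that a mirror step is curved. Ordinary self-concordance bounds the resulting error by $O(\rho^2|w|)$, which would force $\rho\lesssim d^{-1/2}$. Condition (3) and concentration on the sphere reduce the expected error to $O(\rho^2|w|/\sqrt d)$, so $\rho$ can be constant.

## 3 Convergence

**Theorem 3 (Proximal subproblems).** *Let $G$ be $\lambda$-strongly convex and satisfy (2), and let $\Gamma\ge G(x_0)-G^\star$. Algorithm 1 uses $2T+1$ evaluations, all in $\operatorname{int}K$, and returns an $\eta$-minimizer with probability at least $1/2$. We have $T=\tilde O(d+\sqrt{d\nu})$, and $T=O(d\log^2(d\Gamma/\eta))$ for the barrier of Proposition 1.*

An accelerated proximal point loop turns this into a bound for (1).

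**Assumption 1 (Objective).** $f$ is convex and continuous on $K$. In the interior it is $C^2$ with $\operatorname{tr}\nabla^2f\le\tau$, for a known $\tau>0$. We are given a point of $K$ within distance $R$ of a minimizer, where $0<R\le D$.

**Theorem 4 (Main).** *Under Assumption 1, for every $\varepsilon>0$ and $p\in(0,\frac12]$, a randomized algorithm finds an $\varepsilon$-minimizer of $f$ on $K$ with probability at least $1-p$ using*

$$O\Big(\Big(d+\sqrt{\frac{d\,\tau R^2}{\varepsilon}}\Big)\log^3\frac{d+\tau D^2/\varepsilon}{p}\Big) \tag{4}$$

*evaluations, all at points of $K$.*

The size of the gradient, the inradius of $K$ and its number of facets do not enter (4), even inside the logarithm.

### 3.1 Norms and regularizers

**Corollary 5 (Every norm).** *Let $f$ be convex on $K$ with $L$-Lipschitz gradient with respect to any known norm and its dual. Measure $R$ and $D$ in that norm. Then*

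$$O\Big(d\Big(1+\sqrt{\frac{LR^2}{\varepsilon}}\Big)\log^3\frac{d(1+LD^2/\varepsilon)}{p}\Big)$$

*feasible evaluations give an $\varepsilon$-minimizer with probability at least $1-p$.*

| Method | Norm | Constraint | Evaluations |
|---|---|---|---|
| Accelerated random search (Nesterov and Spokoiny, 2017) | Euclidean | none | $d\sqrt\kappa$ |
| Frank–Wolfe (Jaggi, 2013), finite differences | any | any | $d\kappa$ |
| Accelerated gradient in John's position, finite differences | any | any | $d^{3/2}\sqrt\kappa$ |
| Cutting planes (Lee et al., 2018) | any | any | $d^2$ |
| **This work** | any | any | $d\sqrt\kappa$ |

*Table 1: Bounds up to logarithms, with $R=D$ and $\kappa=LR^2/\varepsilon\ge1$. At $\kappa=d$, the three earlier general bounds all equal $d^2$ and ours is $d^{3/2}$.*

**Corollary 6 (Known regularizers).** *Let $f$ be as in Assumption 1 and let $\psi$ be a known continuous convex function on $K$. The bound (4) holds for minimizing $f+\psi$, with $R$ referring to a minimizer of the sum. If the sum is $\mu$-strongly convex, then $\tilde O(d+\sqrt{d\tau/\mu})$ evaluations suffice, with polylogarithmic dependence on $1/\varepsilon$.*

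### 3.2 A matching lower bound

**Theorem 7.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$ and $LR^2/\varepsilon\le d^{1/7}$. Suppose a randomized algorithm makes at most $q$ exact evaluations anywhere in $\mathbb R^d$. Suppose that, for every convex quadratic with Hessian at most $LI$, it returns an $\varepsilon$-minimizer on the Euclidean ball of radius $R$ with probability at least $1/2$. Then*

$$q\ge\frac{c_0\,d\,\big(1+\sqrt{LR^2/\varepsilon}\big)}{\log^3d}.$$

These quadratics satisfy (1) with $\tau=dL$. Hence Theorem 4 is also tight up to logarithms for $\tau R^2/\varepsilon\le d^{8/7}$. In this range the Euclidean ball is, up to logarithms, a hardest geometry for function values. For gradients, the cube is polynomially harder.

## 4 Related work

**Average curvature.** Rates governed by sums of coordinate smoothness constants are due to Nesterov (2012) and Lee and Sidford (2013). Fercoq and Richtárik (2015) treat separable regularizers, and Necoara et al. (2017) treat linear coupling over networks. Yue et al. (2023) study unconstrained zeroth-order methods under effective-dimension conditions, and arXiv:2612.06907 analyses the Gaussian two-point estimator under a pointwise trace-norm bound. The closest work on nonseparable terms is that of Hanzely et al. (2018; 2020).

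**Acceleration outside Euclidean geometry.** The affine-invariant gradient rates of d'Aspremont et al. (2018) depend on a regularity constant of the norm. Sidford and Tian (2018) accelerate box-constrained $\ell_\infty$ regression by exploiting a small sum of coordinate smoothness constants. Our passage from norms to traces is a general form of that observation. The outer loop is the method of Güler (1992), used inexactly as in Lin et al. (2015).

**Barriers and signs.** Probing the Dikin ellipsoid was introduced by Abernethy et al. (2008). Hazan and Levy (2014) add a quadratic to the barrier. Saha et al. (2021) use the sign of a comparison to estimate the normalized gradient. Balancing descent against mirror progress is the principle behind linear coupling (Allen-Zhu and Orecchia, 2017). The new ingredient here is Lemma 8, which makes that balance work for random mirror steps of constant length.

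**Lower bounds.** The spiked matrix behind Theorem 7 comes from Simchowitz et al. (2018), and the reduction through linear systems from Simchowitz (2018). They count matrix–vector products. Lemma 9 handles adaptive scalar measurements, which supplies the extra factor $d$.

## 5 Conclusion

For exact function values, an arbitrary convex constraint adds only a term $d$ and logarithmic factors to the accelerated trace-dependent rate. As a result, the accelerated zeroth-order rate holds in every norm.

Our bounds count evaluations. We do not analyse noise, or the time needed to compute the barrier of a general body. The lower bound stops at $LR^2/\varepsilon=d^{1/7}$, and we do not prove optimality between that point and $d^2$, where cutting planes take over.

## Appendix A. Barriers

We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2). They apply to a self-concordant function with Hessian $H$ that diverges at the boundary of its domain. Put $r^2=(y-x)^\top H(x)(y-x)$.

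- **(S1)** If $r<1$, then $y$ lies in the domain.
- **(S2)** If $r<1$, then $(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x)$.
- **(S3)** A $\nu$-barrier satisfies $\Phi((1-\beta)y+\beta x)\le\Phi(x)+\nu\log(1/\beta)$ for $x\in\operatorname{int}K$, $y\in K$ and $\beta\in(0,1]$.

**Closure properties.** Condition (3) is invariant under invertible affine changes of variable. It survives adding a convex quadratic, which increases $H$ and leaves $\partial_vH$ unchanged. So $\Psi=\Psi_c$ satisfies (3).

Since $K$ is bounded, $\nabla\Psi$ is a diffeomorphism from $\operatorname{int}K$ onto $\mathbb R^d$, with inverse $\nabla\Psi^*$. At corresponding points $\Sigma:=\nabla^2\Psi^*=H^{-1}$, and

$$\Sigma^{-1/2}(\partial_v\Sigma)\Sigma^{-1/2}=-H^{-1/2}(\partial_{\Sigma v}H)H^{-1/2},\qquad(\Sigma v)^\top H(\Sigma v)=v^\top\Sigma v .$$

Thus (3), with any constant in place of $2$, passes between a function and its conjugate.

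**Proof of Proposition 1.** Let $P(\theta)=\log\int_Ke^{\langle\theta,x\rangle}dx$. Its conjugate $P^*$ is a self-concordant barrier for $K$ with parameter $d$ (Bubeck and Eldan, 2015; Chewi, 2023). By Klartag (2023), every isotropic log-concave $Y\in\mathbb R^d$ and smooth $\varphi$ satisfy $\operatorname{Var}\varphi(Y)\le C_d\,\mathbb E|\nabla\varphi(Y)|^2$, with $C_d=O(\log d)$.

The second and third derivatives of $P$ are the corresponding central moments of a log-concave distribution. Choose coordinates in which its centred version $Y$ is isotropic. Then $M:=\partial_v\nabla^2P=\mathbb E[\langle v,Y\rangle YY^\top]$ satisfies

$$\|M\|_F^2=\mathbb E[\langle v,Y\rangle\,Y^\top MY]\le|v|\sqrt{\operatorname{Var}(Y^\top MY)}\le2\sqrt{C_d}\,|v|\,\|M\|_F .$$

So $P$ and $P^*$ satisfy (3) with constant $2\sqrt{C_d}$. Hence $C_dP^*$ is a strong $(C_dd)$-barrier. ∎

## Appendix B. The one-step lemma

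Write $x=x_t$, $\Psi=\Psi_c$ and $H=\nabla^2\Psi(x)$. Define

$$A(y)=\Psi^*\big(\nabla\Psi(x)+H^{1/2}y\big)-\langle x,H^{1/2}y\rangle,\qquad Z=\nabla A,\qquad J=\nabla^2A .$$

Then $Z(0)=0$ and $J(0)=I$. The update is $x_{t+1}=x+H^{-1/2}Z(y)$ with $y=-\rho su$.

The function $A$ satisfies (3). For $|y|\le\rho$ we therefore have

$$\|J-I\|_{\rm op}\le3\rho,\qquad\|J\|_{\rm op}\le1.1,\qquad|Z|\le1.1\rho,\qquad|\Delta Z|\le3\sqrt d, \tag{5}$$

where $\Delta$ is the Laplacian. The first three bounds follow from (S2). The last follows from

$$\langle\Delta Z,v\rangle=\operatorname{tr}\partial_vJ\le\sqrt d\,\|\partial_vJ\|_F\le2\sqrt d\,\|J\|_{\rm op}^{3/2}|v| .$$

Put $w=H^{-1/2}\nabla G(x)/c$ and define the two remainders

$$e(y)=\langle w,Z(y)-y\rangle,\qquad q(\zeta)=\frac{G(x+H^{-1/2}\zeta)-G(x)}c-\langle w,\zeta\rangle .$$

By (S1), $q$ is defined for $|\zeta|<1$. It is convex and nonnegative, with $q(0)=0$ and $\nabla q(0)=0$. Since $H\succeq(\lambda/c)I$, condition (2) gives $\operatorname{tr}\nabla^2q\le2d$. In particular, $\nabla q$ is $2d$-Lipschitz.

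**Lemma 8 (Remainders of a random mirror step).** *For $u$ uniform on the unit sphere,*

$$\mathbb E|e(\rho u)|\le6\rho^2|w|/\sqrt d,\qquad\mathbb E\,q(Z(\rho u))\le4\rho^2 .$$

*Proof.* For a $C^2$ function $\varphi$, the divergence theorem gives

$$\mathbb E\varphi(ru)-\varphi(0)=\int_0^r\frac{r'}{d}\,\operatorname*{avg}_{|y|\le r'}\Delta\varphi(y)\,dr' . \tag{6}$$

By (5), $|\Delta e|\le3\sqrt d\,|w|$, so $|\mathbb Ee(\rho u)|\le1.5\rho^2|w|/\sqrt d$. Also $|\nabla e|\le3\rho|w|$. The Poincaré inequality on the unit sphere, whose constant is $1/(d-1)$, gives

$$\operatorname{Var}e(\rho u)\le\frac{9\rho^4|w|^2}{d-1}\le\frac{18\rho^4|w|^2}{d}.$$

The first claim follows because $1.5+\sqrt{18}<6$.

For $|\zeta|\le1.1\rho$, the point $\zeta'=\zeta-\nabla q(\zeta)/(2d)$ has $|\zeta'|\le2|\zeta|<1$. Smoothness gives $0\le q(\zeta')\le q(\zeta)-|\nabla q(\zeta)|^2/(4d)$, so $|\nabla q(\zeta)|^2\le4d\,q(\zeta)$. With $\varphi=q\circ Z$, the chain rule and (5) yield

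$$\Delta\varphi=\operatorname{tr}(J\,\nabla^2q\,J)+\langle\nabla q,\Delta Z\rangle\le2.42\,d+6d\sqrt\varphi\le6d+3d\varphi .$$

Let $m=\max_{r\le\rho}\mathbb E\varphi(ru)$. This also bounds the average of $\varphi$ over each centred ball of radius at most $\rho$. Then (6) gives $m\le3\rho^2+1.5\rho^2m$, so $m\le4\rho^2$. ∎

**Proof of Lemma 2.** Put $a=H^{1/2}(x-\bar x)$. Convexity gives $\langle w,a\rangle\ge\gamma>0$, so $|w|\ge\gamma/|a|$. Also $|a|^2\le D^2\|H\|_{\rm op}$ and $\gamma\ge\eta/(2c)$.

*Step 1: the sign.* Let $s_0=\operatorname{sign}\langle w,u\rangle$. By rotational symmetry,

$$\mathbb E[s_0u]=\omega\,\frac w{|w|},\qquad\omega=\mathbb E|u_1|\ge\sqrt{\frac2{\pi d}}\ge\frac{0.79}{\sqrt d}.$$

The algorithm takes the sign of $h\langle w,u\rangle+q(hu)$, and $0\le q(hu)\le dh^2$. So $s\ne s_0$ implies $|\langle w,u\rangle|\le dh$. Since $\Pr(|u_1|\le r)\le r\sqrt d$,

$$\Pr(s\ne s_0)\le d^{3/2}h/|w|\le d^{3/2}h|a|/\gamma .$$

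By the choice of $h$, the step $y=-\rho su$ satisfies

$$\mathbb E\langle w,y\rangle\le-\rho\omega|w|+2\rho dh\le-\rho\omega|w|+\tfrac12\rho^2,$$

$$\mathbb E\langle a,y\rangle\le-\frac{\rho\omega\gamma}{|w|}+2\rho|a|\Pr(s\ne s_0)\le-\frac{\rho\omega\gamma}{|w|}+\tfrac12\rho^2 .$$

*Step 2: the objective.* We have the identity

$$\frac{G(x_{t+1})-G(x)}c=\langle w,y\rangle+e(y)+q(Z(y)).$$

A nonnegative function of $y$ is at most the sum of its values at $\rho u$ and $-\rho u$. Hence Lemma 8 applies to $y$ with both bounds doubled. As $0.79-12\rho\ge\frac23$,

$$\mathbb E\,\frac{G(x_{t+1})-G(x)}c\le-\frac{2\rho|w|}{3\sqrt d}+8.5\rho^2 . \tag{7}$$

*Step 3: the divergence.* From $B_\Psi(\bar x,x)=\Psi(\bar x)+\Psi^*(\nabla\Psi(x))-\langle\nabla\Psi(x),\bar x\rangle$ and (5),

$$B_\Psi(\bar x,x_{t+1})-B_\Psi(\bar x,x)=A(y)-A(0)+\langle a,y\rangle\le0.55\rho^2+\langle a,y\rangle .$$

Its expectation is at most $-\frac{2\rho\gamma}{3\sqrt d\,|w|}+1.05\rho^2$. Add (7) and use $|w|+\gamma/|w|\ge2\sqrt\gamma$. ∎

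## Appendix C. Proof of Theorem 3

The iterates lie in $\operatorname{int}K$, and so do the probes by (S1). The bounds on $T$ follow from its definition. We may assume $G(x_0)-G^\star>\eta$.

Let $x^\star$ minimize $G$, and take $\bar x=(1-\beta)x^\star+\beta x_0$ with $\beta=\eta/(2\Gamma)$. Then $G(\bar x)-G^\star\le\eta/2$. Since $\nabla\Phi(x_0)=0$, (S3) gives $B_\Phi(\bar x,x_0)\le\nu\ell$.

Write $V_t=V_{c_t}(x_t)$ and $\delta_t=(G(x_t)-G^\star)/c_t\le V_t$. Let $\sigma$ be the first time at which $G(x_t)-G^\star\le\eta$ or $V_t>db^2$. Because $c_T\le\eta/(db^2)$, one of these holds at time $T$. So $\sigma\le T$, and failure implies $V_\sigma>db^2$.

Whenever $G(x_t)-G^\star>\eta$, strong convexity gives

$$\tfrac\lambda2|x_t-\bar x|^2\le\lambda|x_t-x^\star|^2+\lambda|\bar x-x^\star|^2\le3\big(G(x_t)-G^\star\big). \tag{8}$$

In particular $V_0\le4d+\nu\ell$.

Now let $t<\sigma$, so that $\delta_t\le db^2$. By (8), lowering the scale costs

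$$V_{c_{t+1}}(x_t)-V_t\le4\alpha\delta_t\le4\alpha b\sqrt{d\,\delta_t}=0.8\rho\sqrt{\delta_t/d}.$$

Lemma 2 applies with $\gamma\ge\delta_t/2$, and its negative term has size at least $0.9\rho\sqrt{\delta_t/d}$. Therefore $\mathbb E_tV_{t+1}\le V_t+10\rho^2$ on $\{t<\sigma\}$. Summing,

$$\mathbb EV_\sigma\le4d+\nu\ell+10\rho^2T\le5d+\nu\ell+db\,(\ell+2\log b).$$

By Markov's inequality, the failure probability is at most

$$\frac5{b^2}+\frac{\nu\ell}{db^2}+\frac\ell b+\frac{2\log b}b\le\frac1{320}+\frac1{64}+\frac18+\frac15<\frac12 .\qquad∎$$

## Appendix D. Complexity

**Proof of Theorem 4.** *Step 1: removing the size of the gradient.* The gradient of $f$ is $\tau$-Lipschitz. At an interior point $a$, forward differences with a small enough step use $d+1$ feasible values and give $\hat g$ with $|\hat g-\nabla f(a)|\le\tau D/2$. Then

$$|f(x)-f(a)-\langle\hat g,x-a\rangle|\le\tau D^2\qquad\text{on }K .$$

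All minimizers therefore lie in the convex body

$$K'=\Big\{x\in K:\langle\hat g,x\rangle\le\min_{K}\langle\hat g,\cdot\rangle+2\tau D^2\Big\},$$

on which $f$ varies by at most $4\tau D^2$. Work on $K'$ with the barrier of Proposition 1. Let $x^0$ be the projection of the given starting point onto $K'$. It is within distance $R$ of a minimizer $x^\star$.

*Step 2: the outer loop.* Set

$$\lambda=\frac\tau d,\qquad N=\Big\lceil\sqrt{8\lambda R^2/\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{48N^2},\qquad\theta_k=\frac2{k+1},\qquad v^0=x^0 .$$

For $k=1,\dots,N$, put $z^k=(1-\theta_k)x^{k-1}+\theta_kv^{k-1}$ and $G_k=f+\frac\lambda2|\cdot-z^k|^2$. Let $x^k$ be the best output of $\lceil\log_2(N/p)\rceil$ independent runs of Algorithm 1 on $G_k$. Then set $v^k=x^{k-1}+(x^k-x^{k-1})/\theta_k$.

Each $G_k$ satisfies (2). We have $z^1=x^0$ and $z^{k+1}=x^k+\frac{k-1}{k+2}(x^k-x^{k-1})$, so every $z^k$ is within $2D$ of all points of $K'$. Hence $\Gamma=5\tau D^2+\varepsilon$ is a valid gap bound. By Theorem 3, the total cost is (4), and with probability at least $1-p$ every $x^k$ is an $\eta$-minimizer of $G_k$. Assume this event.

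*Step 3: acceleration.* Let $\hat x^k$ minimize $G_k$ on $K'$, so that $|x^k-\hat x^k|^2\le2\eta/\lambda$. Put $y=(1-\theta_k)x^{k-1}+\theta_kx^\star$ and $\beta=1/(2N)$. Strong convexity and Young's inequality give

$$f(x^k)\le G_k(y)-\tfrac\lambda2|y-\hat x^k|^2+\eta\le G_k(y)-(1-\beta)\tfrac\lambda2|y-x^k|^2+3N\eta .$$

Here $y-z^k=\theta_k(x^\star-v^{k-1})$ and $y-x^k=\theta_k(x^\star-v^k)$. Define $E_0=\frac\lambda2|x^\star-v^0|^2$ and

$$E_k=\theta_k^{-2}\big(f(x^k)-f(x^\star)\big)+\tfrac\lambda2|x^\star-v^k|^2 .$$

Use the convexity of $f$, together with $\theta_1=1$, $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$ and $\theta_k^{-2}\le N^2$. This gives $(1-\beta)E_k\le E_{k-1}+3N^3\eta$. Since $(1-\beta)^N\ge\frac12$, we get $E_N\le\lambda R^2+6N^4\eta$. Thus

$$f(x^N)-f(x^\star)\le4\lambda R^2/N^2+24N^2\eta\le\varepsilon .\qquad∎$$

**Proof of Corollary 5.** Choose coordinates in which the minimum-volume ellipsoid containing the unit ball of the norm is the Euclidean ball. Then $|v|\le\|v\|$, so $R$ and $D$ remain valid Euclidean bounds. By John's theorem (see Ball, 1997), there are weights $a_i>0$ and vectors with $|u_i|=\|u_i\|=1$ such that $\sum_ia_iu_iu_i^\top=I$. Hence $\sum_ia_i=d$, and for $C^2$ functions

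$$\operatorname{tr}\nabla^2f=\sum_ia_i\,u_i^\top\nabla^2f\,u_i\le dL .$$

Apply Theorem 4 with $\tau=dL$.

Second derivatives of $f$ were used only for the Lipschitz bounds on $\nabla f$ and $\nabla q$ and for the second inequality of Lemma 8. These statements concern values and gradients on compact subsets of the interior. They hold for mollifications of $f$, which are convex and $L$-smooth, and they pass to the limit. ∎

**Proof of Corollary 6.** Normalize $\min_K\psi=0$ and choose $M>\max_K\psi/R$. Minimize $f(x)+Mt$ over the convex body

$$\{(x,t):x\in K,\ \psi(x)/M\le t\le R\}\subset\mathbb R^{d+1}.$$

The trace of the Hessian is unchanged, and $R$ and $D$ grow by at most a factor $\sqrt2$. The bound (4) does not depend on $M$, which proves the first claim.

Under strong convexity, a run with accuracy $\mu R^2/8$ halves the distance bound $R$. Restart $O(\log(2+\mu D^2/\varepsilon))$ times and take a union bound. ∎

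## Appendix E. The lower bound

Notation in this appendix is local. Implicit constants are absolute, $d$ is large, and $d^{-1/14}\le\gamma\le\gamma_0$ for a small absolute constant $\gamma_0$.

Let $\sqrt{d/2}\,W$ be a standard Gaussian in the space of symmetric matrices with the trace inner product. Let $\xi\sim\mathcal N(0,I)$ be independent of $W$, and put

$$Y=W+\theta\,\xi\xi^\top/d,\qquad\theta=1+\gamma .$$

### E.1 Scalar measurements of a spiked matrix

**Lemma 9.** *Suppose an algorithm makes $T=\lfloor d/\gamma\rfloor$ adaptive measurements $\langle M_t,Y\rangle$ and outputs a unit vector $v$. Then $\Pr(\langle v,\xi\rangle^2\ge\gamma^2d/2)=o(1)$, uniformly over algorithms.*

*Proof.* Fix the algorithm's coins. By Gram–Schmidt we may take the $M_t$ symmetric and orthonormal. After a known shift and scaling, the answers are

$$n_t+\frac{\theta}{\sqrt{2d}}\chi_t,\qquad\chi_t=\xi^\top M_t\xi-\operatorname{tr}M_t,$$

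where the $n_t$ are independent standard Gaussians, independent of $\xi$.

*Step 1: truncation.* Let $U_t=\frac1{4d}\sum_{s\le t}\chi_s^2$ and $B=\gamma^{-4}\log d$. Modify the experiment by answering $n_t$ alone whenever $U_t>B$. The two experiments agree on $\{U_T\le B\}$. All expectations below refer to the modified one.

Let $\mathcal I_t$ be the mutual information between $\xi$ and the first $t$ answers. Comparing with pure noise and using the chain rule for relative entropy gives

$$\mathcal I_t\le\theta^2\,\mathbb E\min\{U_t,B\}. \tag{9}$$

For any function $\varphi$ of $\xi$ and those answers, the Donsker–Varadhan inequality gives

$$\mathbb E\varphi\le\mathcal I_t+\sup_{\text{answers}}\log\mathbb E_{\xi\sim\mathcal N(0,I)}e^{\varphi}. \tag{10}$$

*Step 2: reduction to a quadratic form.* Define

$$Q_t=\frac2{d+1}\sum_{s\le t}M_s^2,\qquad a_t=\mathbb E\,\xi^\top Q_t\xi .$$

The squares of a full orthonormal basis of symmetric matrices sum to $\frac{d+1}2I$. So $Q_t$ is nondecreasing, $0\preceq Q_t\preceq I$, and $\operatorname{tr}Q_t=2t/(d+1)\le2/\gamma$.

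For fixed measurement matrices, the Hermite expansion reads

$$\sum_{s\le t}\chi_s^2=Z_t+4\sum_{s\le t}\xi^\top M_s^2\xi-2t .$$

Here $Z_t$ is the fourth-order chaos with kernel $\sum_{s\le t}M_s\otimes M_s$, so its Gaussian second moment is at most $24t$. A degree-four Gaussian polynomial $Z$ satisfies $\mathbb E\exp\big(c\sqrt{|Z|/\|Z\|_2}\big)\le2$ for an absolute $c>0$ (Janson, 1997, Theorem 6.7). By (10), $\mathbb E\sqrt{|Z_t|}=O(T^{1/4})(1+\mathcal I_t)$.

Using $\min\{B,z\}\le\sqrt{Bz}$, we obtain

$$\mathbb E\min\Big\{B,\frac{|Z_t|}{4d}\Big\}\le O\big(\gamma^{-9/4}d^{-1/4}\sqrt{\log d}\big)(1+\mathcal I_t)\le\gamma(1+\mathcal I_t),$$

where the last step uses $\gamma^{-13/4}\le d^{13/56}$. Consequently

$$\mathbb E\min\{U_t,B\}\le\tfrac{1+\gamma}2a_t+\gamma(1+\mathcal I_t), \tag{11}$$

and (9) gives $\mathcal I_t\le(\frac12+O(\gamma))a_t+1$.

Now let $Q$ be determined by the first $t$ answers, with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le3/\gamma^2$. Apply (10) with $\varphi=\xi^\top Q\xi/(2+2\gamma)$. Its log-moment is $-\frac12\log\det(I-Q/(1+\gamma))\le\operatorname{tr}Q/(2\gamma)$. Hence

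$$\mathbb E\,\xi^\top Q\xi\le a_t+O(\gamma a_t+\gamma^{-3}). \tag{12}$$

*Step 3: growth over one block.* Let $s<t\le\min\{T,s+d/8\}$ and $F=Q_t-Q_s$. Then $F\succeq0$, $\operatorname{tr}F\le\frac14$ and $F\preceq I-Q_s$. Let $\Pi$ project onto the eigenvectors of $Q_s$ with eigenvalue at least $\gamma$, and let $\Pi'=I-\Pi$. The rank of $\Pi$ is at most $2/\gamma^2$. Write $\mathcal E=\gamma a_t+\gamma^{-3}$.

Apply (12) at time $s$ to $\Pi'Q_s\Pi'/\gamma$ and to $\Pi$. Since $\Pi$ commutes with $Q_s$,

$$a_s-O(\mathcal E)\le\mathbb E\,\xi^\top\Pi Q_s\Pi\xi\le\mathbb E|\Pi\xi|^2\le a_s+O(\mathcal E). \tag{13}$$

With $F\preceq I-Q_s$, this gives $\mathbb E\,\xi^\top\Pi F\Pi\xi=O(\mathcal E)$.

Next apply (12) at time $t$ to $\Pi+4\Pi'F\Pi'$, and use the lower bound in (13):

$$4\,\mathbb E\,\xi^\top\Pi'F\Pi'\xi\le a_t-a_s+O(\mathcal E).$$

Since $F\preceq2\Pi F\Pi+2\Pi'F\Pi'$,

$$a_t-a_s=\mathbb E\,\xi^\top F\xi\le\tfrac12(a_t-a_s)+O(\mathcal E).$$

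For small $\gamma_0$, this rearranges to $a_t\le(1+O(\gamma))a_s+O(\gamma^{-3})$.

*Step 4: conclusion.* There are $O(1/\gamma)$ blocks and $a_0=0$, so $a_T=O(\gamma^{-4})$. By (11), $\Pr(U_T>B)=O(1/\log d)$. By (12) with $Q=vv^\top$ and Markov's inequality, the event in the lemma has probability $O(\gamma^{-6}/d)$ in the modified experiment. Both probabilities tend to zero. ∎

### E.2 Proof of Theorem 7

Rescale so that $L=R=1$. Then $\varepsilon\ge d^{-1/7}$.

*The term $d$.* Take $f(x)=\varepsilon\langle g,x\rangle$ with $g\sim\mathcal N(0,I)$, and suppose $q\le d/2$. The queries reveal a projection of $g$ whose squared norm is dominated by a $\chi^2_q$ variable. The rest of $g$ remains centred Gaussian. With probability $1-o(1)$, the output therefore has $-\langle g,\hat x\rangle\le0.8\sqrt d$, while $|g|\ge0.9\sqrt d$. The error then exceeds $\varepsilon$. Hence $q>d/2$, which proves the theorem when $7\sqrt\varepsilon>\gamma_0$. From now on set $\gamma=7\sqrt\varepsilon\le\gamma_0$.

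*The spectrum.* With probability $1-o(1)$, we have $\|W\|_{\rm op}\le2+d^{-1/3}$ and $\big||\xi|^2/d-1\big|\le d^{-1/3}$. Moreover, uniformly over unit vectors $u$ and $\theta'\in[1+d^{-1/10},3]$,

$$\big|\lambda_{\max}(W+\theta'uu^\top)-\theta'-1/\theta'\big|\le d^{-1/3}$$

with probability $1-o(1)$ (Knowles and Yin, 2013, Theorem 2.7). Since $d^{-1/3}=o(\gamma^2)$, we may assume

$$\|W\|_{\rm op}\le2+0.1\gamma^2,\qquad 2+0.9\gamma^2\le\lambda_1(Y)\le2+1.1\gamma^2 .$$

By interlacing, $\lambda_2(Y)\le2+0.1\gamma^2$. The matrix $A=((2+2\gamma^2)I-Y)/5$ thus satisfies $\frac{\gamma^2}6I\preceq A\preceq I$. Its smallest eigenvalue is at most $0.6$ times the next one.

*Solving linear systems.* For a known unit vector $b$, each value of $\phi(x)=\frac12x^\top Ax-\langle b,x\rangle$ costs one measurement of $Y$. Suppose $|x-A^{-1}b|\le r$, and run the optimizer on $y\mapsto\phi(x+ry)/r^2$ over the unit ball. On success, the new point $x'$ satisfies

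$$|x'-A^{-1}b|^2\le12\varepsilon r^2/\gamma^2\le r^2/4 .$$

Taking the best of $O(\log d)$ runs reduces the failure probability to $1/d$. Starting from $x=0$ and $r=6/\gamma^2$, we reach error $d^{-2}$ after $O(\log d)$ halvings.

*Inverse iteration.* Start from a uniformly random unit vector $b_0$. Let $b_{j+1}$ be the normalized approximation to $A^{-1}b_j$, and let $t_j$ be the tangent of the angle between $b_j$ and the top eigenspace of $Y$. With probability $1-o(1)$, $t_0\le d$.

While $t_j\le d$, the top component of $b_j$ is at least $1/(2d)$, so

$$t_{j+1}\le\frac{0.6\,t_j+2/d}{1-2/d}\le0.7\,t_j+\frac3d .$$

After $O(\log d)$ iterations $t_j\le11/d$, and $v=b_j$ satisfies $v^\top Yv\ge2+0.8\gamma^2$. Subtracting $v^\top Wv$ gives $\langle v,\xi\rangle^2\ge\gamma^2d/2$.

This procedure succeeds with probability $1-o(1)$ and uses $O((q+1)\log^3d)$ measurements. By Lemma 9, that number must exceed $\lfloor d/\gamma\rfloor$. Hence $q=\Omega\big(d/(\sqrt\varepsilon\log^3d)\big)$. ∎
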